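\documentclass[aps,prl,reprint,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\dist}{\mathrm D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\head}[1]{\bigskip\noindent{\bf\em #1}}

\begin{document}

\title{Reverse-time quantum diffusions from classical predictors\\
of single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We reduce the generation of an arbitrary ensemble of pure $n$-qubit states to a classical prediction problem, with overhead polynomial in $n$. For qubits that are noised independently, by monitored dephasing or fluorescence, we build a denoising feedback out of tests made of adaptive single-qubit measurements. The failure probability of these tests bounds the distance between the denoiser and the exact time reversal, at the level of whole trajectories. Any classical model that predicts the measurement outcomes with small excess cross-entropy supplies such tests. Neither tomography nor tracking of the wavefunction is required, and the number of copies of each training state is controlled by $n$ and the entropy of the ensemble. A discrete-time version reverses and replays monitored circuits. The feedback evaluates the classical model coherently and is non-local in general. As for classical diffusion models, efficiency is conditional on finding a model that fits the data.
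\end{abstract}

\maketitle

\noindent{\bf\em Introduction.}
A diffusion model generates data by learning to undo a noising process \cite{anderson,song}. Two facts make this viable in high dimension. The training loss can be evaluated on raw samples, and a small excess loss guarantees a small sampling error, with polynomial constants and almost no assumption on the target \cite{chen}. Generation is thereby reduced to fitting a function.

Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg} showed that the time reversal of a continuously monitored quantum system is again a monitored system, steered by a feedback Hamiltonian. They proposed this as a generative model for ensembles of pure states. Their feedback is a function of the full wavefunction and is fitted to reconstructed trajectories. For $n$ qubits, the controller therefore follows $2^n$ amplitudes, and unknown training states have to be found by tomography. They leave the extension to large systems open.

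The error bounds available for related schemes have the same limitation. Liu {\em et al.} \cite{liu} bound the Wasserstein error of a learnt unitary flow under a Lipschitz assumption, in terms of a loss that involves the decoded states. Vu and Rebentrost \cite{vu} treat learnt scores on the manifold of pure states, for depolarising noise with $4^n-1$ channels. Classical networks can instead be fitted directly to measurement outcomes \cite{carrasquilla}, but such a model does not come with a way of preparing the state. It need not even describe a state.

In this work we prove a quantum counterpart of the classical reduction, valid for every ensemble of pure states. For two non-interacting noising dynamics, Theorem~\ref{thm:main} bounds the error of a denoiser by a loss that is measured shot by shot. Theorem~\ref{thm:learn} bounds that loss by the excess cross-entropy of a classical predictor of single-qubit measurements, plus an entropy term. Theorem~\ref{thm:circuit} gives the analogue for monitored circuits. No gap, area law or regularity of the model is assumed, and the Hilbert space dimension does not enter the bounds. We do not claim that a good predictor is always small or easy to find.

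Our tests have the form used by Gupta, He and O'Donnell to certify a known state \cite{gho}, see also \cite{zzj}. Here they serve as controls, and they need not be consistent with any state. This use draws on feedback error correction \cite{kl,awm}, on unitary simulation of imaginary time \cite{motta}, and on the link between detecting and manipulating a superposition \cite{aas}. The closest reduction we know of is due to Khurana and Tomer \cite{kt}, who synthesise a labelled pure state from its outcome probabilities in a cryptographic setting. Their measurements involve entangling random unitaries, and they consider neither trajectories nor unlabelled ensembles.

\head{Local monitoring as forward noising dynamics.}
We write $\psi=\ket\psi\bra\psi$ for a pure state of $n$ qubits and $\dist(\psi,\varphi)=(1-\tr\psi\varphi)^{1/2}$ for the trace distance. The initial state $\psi_0$ is drawn from an arbitrary target $\mu_0$. There is no Hamiltonian, and each qubit $j$ has one homodyne channel. We allow two choices, labelled by a constant $\kappa$:
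\begin{equation}
\begin{aligned}
L_j&=\tfrac12\sigma_j^z,&\kappa&=0&&\text{(dephasing)},\\
L_j&=\ket0\bra1_j,&\kappa&=\tfrac12&&\text{(fluorescence)}.
\end{aligned}
\label{eq:noise}
\end{equation}
In both cases $S_j=L_j+L_j^\dagger$ is a Pauli operator. The state and the record obey
\begin{equation}
\begin{aligned}
d\psi_t&=\mathcal D(\psi_t)\,dt+\sum\nolimits_j\mathcal K_j(\psi_t)\,dW^j_t,\\
dY^j_t&=\tr(S_j\psi_t)\,dt+dW^j_t,
\end{aligned}
\label{eq:sse}
\end{equation}
where $\mathcal D(\psi)=\sum_j(L_j\psi L_j^\dagger-\frac12\{L_j^\dagger L_j,\psi\})$, $\mathcal K_j(\psi)=L_j\psi+\psi L_j^\dagger-\tr(S_j\psi)\psi$, and the $W^j$ are independent Wiener processes. Fluorescence drives every ensemble to $\ket{0\cdots0}$, so it has the unique stationary state required in \cite{bgg}.

Given $\psi_0$, the state $\psi_t$ depends on the record only through the vector $\xi_t\in\mathbb R^n$, whose components have noise variance $v_t$:
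\begin{equation}
\xi_t=\int_0^te^{-\kappa s}\,dY_s,\qquad v_t=\int_0^te^{-2\kappa s}\,ds .
\end{equation}
We measure the error of a denoiser $(\tilde\psi_\tau)_{\tau\in[0,T]}$ by
\begin{equation}
\mathcal W=\inf\,\E\sup_{0\le\tau\le T}\dist(\tilde\psi_\tau,\psi_{T-\tau}),
\label{eq:W}
\end{equation}
with the infimum over couplings of the two processes. The equality in law of \cite{bgg} is the case $\mathcal W=0$. In general $\mathcal W$ bounds the Wasserstein distance $W_1$, with cost $\dist$, between the output ensemble and $\mu_0$.

\head{Denoising dynamics from tests.}
The feedback of \cite{bgg} is built from a commutator with the projector $\psi$. Our starting point is that a much larger projector does the same job.

Let $P$ be a Pauli operator on qubit $j$. A {\em test} for $P$ is a number $m\in[-1,1]$ together with an orthogonal projector $\Pi$ such that
\begin{equation}
\Pi P\Pi=m\Pi .
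\label{eq:test}
\end{equation}
In other words, $\Pi$ is a code that detects $P$ \cite{kl}. A state $\psi$ fails the test with probability $f=\tr[\psi(1-\Pi)]$. We show in Lemma~\ref{lem:residual} of the Supplementary Material that
\begin{equation}
\big\|(P-m)\ket\psi-[P,\Pi]\ket\psi\big\|\le2\sqrt f .
\label{eq:key}
\end{equation}
The first term is the back-action of measuring $P$. The second is generated by the Hamiltonian $i[P,\Pi]$. A test that is usually passed therefore lets us imitate, or cancel, the back-action without knowing $\psi$.

A {\em single-qubit test} proceeds as follows. First announce $m$. Then measure the qubits $k\ne j$ one at a time, along axes that may depend on the earlier outcomes. From the outcome string $y$, guess the Bloch vector of qubit $j$. The guess $\vec g(y)$ must be a unit vector with component $m$ along the axis of $P$. Finally, check the guess by measuring along it. If $\ket y$ is the product state selected by the outcomes, then
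\begin{equation}
\Pi=\sum\nolimits_y\ket y\bra y\otimes\tfrac12\big(1+\vec g(y)\cdot\vec\sigma_j\big),
\label{eq:local}
\end{equation}
which satisfies \eqref{eq:test}.

Let $\mathcal P=\{S_j\}_j\cup\{\sigma^z_j\}_j$, a set of $n$ or $2n$ operators. Let $c$ be a classical {\em label} with any joint law with $\psi_0$. We explain below where labels come from. A {\em model} is a measurable assignment of a test $(m_P,\Pi_P)$ to each $(c,t,\xi)$ and $P\in\mathcal P$. Its {\em loss} is the failure probability along forward trajectories,
\begin{equation}
\ell=\E\,\tr\big[\psi_t\big(1-\Pi_P(c,t,\xi_t)\big)\big].
\label{eq:loss}
\end{equation}
Here $P$ is uniform in $\mathcal P$, and $t\in[0,T]$ has density proportional to $2+t^{-1/2}$.

Given a model and a label, the denoiser has three steps.

(i) Simulate classically the equation
\begin{equation}
d\xi^j_t=e^{-\kappa t}\big(m_{S_j}(c,t,\xi_t)\,dt+dW_t^j\big),\qquad\xi_0=0,
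\label{eq:sim}
\end{equation}
and set $\tilde\xi_0=\xi_T$.

(ii) Prepare a product state. For fluorescence it is $\ket{0\cdots0}$. For dephasing it has $\sigma^z_j=\operatorname{sign}\tilde\xi_0^j$.

(iii) Switch on the channels \eqref{eq:noise}, and call the new record $\tilde Y$. With $t=T-\tau$ and all tests evaluated at $(c,t,\tilde\xi_\tau)$, update
\begin{equation}
d\tilde\xi^j_\tau=e^{-\kappa t}(a_j\,d\tau+d\tilde Y^j_\tau),\quad
a_j=-\frac{e^{-\kappa t}}{v_t}\tilde\xi_\tau^j-m_{S_j},
\label{eq:controller}
\end{equation}
and apply the Hamiltonian
\begin{equation}
H^\fb_\tau=i\sum_j\Big\{\frac{a_j}2\big([S_j,\Pi_{S_j}]+L_j-L_j^\dagger\big)
-\kappa[\sigma_j^z,\Pi_{\sigma_j^z}]\Big\}.
\label{eq:fb}
\end{equation}
The state $\tilde\psi_\tau$ thus obeys \eqref{eq:sse} with the extra drift $-i[H^\fb_\tau,\tilde\psi_\tau]$, and is physically admissible in the sense of \cite{bgg}.

Set $\omega(x)=\sqrt{x\log(e/x)}$ on $[0,1]$ and $\omega(x)=1$ for $x>1$. Our main result is the following. All proofs are in the Supplementary Material.

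\begin{theorem}\label{thm:main}
Let $T\ge1$ and take either noising dynamics in \eqref{eq:noise}. For every law of $(c,\psi_0)$ and every model, the denoiser run on the label $c$ satisfies
\begin{equation}
\mathcal W\le56\,nT\,\omega(\ell)+5\sqrt n\,e^{-T/4}
\label{eq:main}
\end{equation}
and $\E\int_0^T\|H^\fb_\tau\|\,d\tau\le8nT$. The right side of \eqref{eq:main} also bounds $\E\,\dist(\tilde\psi_T,\psi_0)$. If $c$ determines $\psi_0$, some model made of single-qubit tests has $\ell=0$.
\end{theorem}

An error $\varepsilon$ is thus reached with $T=O(\log(n/\varepsilon))$ and a loss of order $\varepsilon^2/n^2$, up to logarithms. The controller updates $n$ real numbers. The bound needs no Lipschitz assumption because the feedback reacts only to the record, so that errors are propagated by a linear, norm-preserving evolution.

For single-qubit tests, each commutator in \eqref{eq:fb} has a short circuit. Rotate the qubits $k\ne j$ in turn so that their measurement axes become $z$, controlling each rotation on the qubits already rotated. Then rotate qubit $j$ about the axis of $P$ so that the guess becomes a fixed vector $\vec g_0$. If $V$ is the product of these $n$ controlled rotations,
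\begin{equation}
[P,\Pi]=\tfrac12V^\dagger[P,\vec g_0\cdot\vec\sigma_j]V .
\label{eq:V}
\end{equation}
The rotation angles are computed in superposition by the classical circuit of the model, and then uncomputed.

\head{Learning the tests from data.}
A {\em predictor} is a measurable function $\vec b$ with values in the unit ball of $\mathbb R^3$. Its inputs are $(c,t,\xi)$, a list of single-qubit measurements already made together with their outcomes, and a further qubit. Its output is a prediction for the Bloch vector of that qubit. No consistency between different predictions is required.

A predictor defines a single-qubit test for $P$ on qubit $j$ by three rules.
\begin{enumerate}
\item The number $m$ is the predicted mean of $P$ before any projective measurement.
\item For each $k\ne j$ in turn, take the two predictions for qubit $k$ given the earlier outcomes and a hypothetical first outcome $P=\pm1$. Measure along an axis orthogonal to their difference.
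\item The guess is the allowed vector closest to the prediction for qubit $j$ given $y$.
\end{enumerate}
Ties are broken by a fixed measurable rule. The second rule is a quantum eraser: according to the predictor, $y$ reveals nothing about $P$. The circuit $V$ then uses $O(n)$ evaluations of $\vec b$.

The {\em training experiment} on one copy of $\psi_0$ is as follows. Draw $t$ and $P$ as in \eqref{eq:loss} and run the forward dynamics up to time $t$. With probability $1/3$, measure $P$ and then the other qubits, following rule 2. Otherwise measure the other qubits first, following rule 2, and then one of the two remaining Pauli operators of qubit $j$, chosen uniformly.

The predictor assigns a law to the transcript of this experiment. The record has drift $m_{S_j}$, and a measurement along $\vec e$ has outcome $\pm1$ with probability $(1\pm\vec e\cdot\vec b)/2$. Minus the log-likelihood of the transcript is the usual cross-entropy loss. As in \cite{bgg}, we distinguish two levels of information.

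\smallskip\noindent
{\em Level 1: Labelled states, one copy each.}
Suppose that the source provides a label that determines $\psi_0$, such as a control setting or the outcome string of an earlier measurement. Lemma~\ref{lem:predict} shows that $\ell$ is at most $9$ times the mean Kullback--Leibler divergence of the true transcript law from the predicted one. Theorem~\ref{thm:main} then gives a device that prepares the state belonging to a given label, with small error on average over labels. No label has to occur twice during training.

\smallskip\noindent
{\em Level 2: Unlabelled states, $R$ copies each.}
Now the source only supplies $R$ copies of each unknown sample. We run the experiment on the copies in turn, and use the transcript of the earlier copies as the label for the next. Let $\mathsf P$ be the true law of the full transcript, averaged over $\mu_0$, and let $\hat{\mathsf P}$ be the predicted law. Define
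\begin{equation}
\Delta=\KL(\mathsf P\|\hat{\mathsf P}),\qquad
\chi_R=-\tr(\rho_R\log\rho_R),
\end{equation}
where $\rho_R=\E\,\psi_0^{\otimes R}$. Thus $\Delta$ is the excess cross-entropy of the predictor on its own experiment. To generate a new sample, draw $r$ uniformly from $\{0,\dots,R-1\}$, simulate a transcript of $r$ copies from $\hat{\mathsf P}$, and give it to the denoiser as its label.

\begin{theorem}\label{thm:learn}
Let $T\ge1$ and take either dynamics in \eqref{eq:noise}. For every ensemble $\mu_0$, every $R\ge1$ and every predictor, this generator satisfies
\begin{equation}
\mathcal W\le168\,nT\,\omega\Big(\frac{\chi_R+\Delta}{R}\Big)
+\sqrt{\frac\Delta2}+5\sqrt n\,e^{-T/4}.
\label{eq:learn}
\end{equation}
\end{theorem}

The new sample is selected by the classical label, and the denoiser prepares it. This differs from \cite{bgg}, where measurement noise makes the selection, but the law of trajectories being approximated is the same.

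Because the predictor chooses the measurement axes, training is done online. The $i$-th sample is measured using a predictor $\vec b_i$ fitted to the previous samples. The {\em regret} after $N$ samples is the accumulated cross-entropy minus that of the exact conditional Bloch vectors of $\mu_0$ on the same transcripts.

\begin{corollary}\label{cor}
If a learning rule has expected regret $\mathcal R_N$, then \eqref{eq:learn} holds in expectation for a uniformly chosen $\vec b_i$, with $\Delta$ replaced by $\mathcal R_N/N$. If $\mu_0$ lies in a known finite class $\mathcal M$, Bayes' rule has $\mathcal R_N\le\log|\mathcal M|$. Suppose also that, for some $k\ge1$, $\mu_0$ is supported on at most $e^k$ states, or on the image of $[0,1]^k$ under a map with Lipschitz constant $\mathrm{poly}(n)$. Then $\E\,\mathcal W\le\varepsilon$ is reached with
\begin{equation}
N=O\big(\varepsilon^{-2}\log(2|\mathcal M|)\big),\qquad
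R=\tilde O(n^2k/\varepsilon^2),
\end{equation}
where $\tilde O$ hides logarithms of $n$, $k$ and $1/\varepsilon$.
\end{corollary}

Two features of this scheme call for justification. We make extra measurements because passive records can be exponentially uninformative, even for an observable model (compare \cite{gho}). We use many copies because $R$ must in general grow linearly with the number of parameters of the ensemble (compare \cite{yao}).

\begin{proposition}\label{prop}
(a) Monitor every qubit with the couplings $\sigma^x,\sigma^y,\sigma^z$ of the example in \cite{bgg}, with no Hamiltonian and for any duration. The record laws of the orthogonal states $(\ket{0\cdots0}\pm\ket{1\cdots1})/\sqrt2$ differ by at most $(\pi/4)^n$ in total variation.

(b) Let $50R\le d\le2^n$. The uniform ensemble on a $d$-dimensional subspace has the same $\rho_R$ as another ensemble at distance $W_1>2/3$ from it.
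\end{proposition}

\head{Reversal of monitored circuits.}
In discrete time, interactions can be included. Consider a circuit with $J$ single-qubit Pauli measurements, separated by arbitrary unitaries that may depend on earlier outcomes. Repeated-interaction discretisations of homodyne monitoring, with qubit probes, are of this form. Let $\psi_s$ be the final state given the outcomes $s\in\{\pm1\}^J$.

Suppose we have a single-qubit test for the $k$-th measured operator, depending on $c$ and $s_1,\dots,s_{k-1}$. Let $f_k$ be its mean failure probability just before that measurement. Define a unitary $U_s$ by replacing each measurement with a rotation, controlled on $y$, that takes the guess $\vec g(y)$ to the eigenstate with eigenvalue $s_k$. Its phase is fixed in Eq.~\eqref{eq:rot}. Let $q(s)=\prod_k(1+s_km_k)/2$, where $m_k$ is the number announced by the $k$-th test.

\begin{theorem}\label{thm:circuit}
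Whether $s$ is drawn from the Born rule or from $q$,
\begin{equation}
\big[\E\,\dist(U_s\psi_0U_s^\dagger,\psi_s)^2\big]^{1/2}\le\sqrt2\sum\nolimits_k\sqrt{f_k}.
\label{eq:circuit}
\end{equation}
In particular, take the circuit that measures $\sigma^z_1,\dots,\sigma^z_n$ in turn. Carry out Level 2 with a uniformly random stage of this circuit in place of $(t,P)$. Then the states $U_s^\dagger\ket s$, with a simulated label and $s\sim q$, form an ensemble $\hat\mu$ with
\begin{equation}
W_1(\hat\mu,\mu_0)\le5n\sqrt{(\chi_R+\Delta)/R}+\sqrt{\Delta/2}.
\label{eq:digital}
\end{equation}
Each of them is prepared with $O(n^2)$ controlled rotations and coherent evaluations of the predictor.
\end{theorem}

With good tests, $U_s$ therefore replays a typical trajectory without post-selection, and $U_s^\dagger$ reverses it. Reusing the label and $s$ gives any number of copies of one generated sample.

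\head{Example.}
Take dephasing noise and the labelled states
\begin{equation}
\ket{\psi_0}=2^{-n/2}\sum\nolimits_{z\in\{\pm1\}^n}e^{i\theta_c(z)}\ket z .
\end{equation}
For $n=1$ and a uniform relative phase this is a great circle of the Bloch sphere, as in the example of \cite{bgg}. For large $n$ the family includes graph states with volume-law entanglement.

The noised state has amplitudes proportional to $e^{\xi\cdot z/2+i\theta_c(z)}$. To test $\sigma_j^z$, announce $m=\tanh\xi^j$ and measure the other qubits along $z$. The azimuth of qubit $j$ is then $\alpha_j=\theta_c|_{z_j=-1}-\theta_c|_{z_j=1}$, a function of the outcomes. Guessing it gives $\ell=0$, and \eqref{eq:fb} becomes
\begin{equation}
H^\fb=\sum_j\frac{\tilde\xi^j/t+\tanh\tilde\xi^j}{2\cosh\tilde\xi^j}
\big(\cos\alpha_j\,\sigma^y_j-\sin\alpha_j\,\sigma^x_j\big).
\end{equation}
Here $\alpha_j$ is a diagonal operator on the other qubits. The feedback is local whenever $\theta_c$ is a sum of local terms, and $\mathcal W\le5\sqrt n\,e^{-T/4}$.

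\head{Outlook.}
We have shown that a classical model which predicts adaptive single-qubit measurements on a pure-state ensemble can be turned into a device that generates the ensemble, at polynomial cost. The remaining difficulty is classical and cannot be removed in general. A generic state has no small predictor, and an efficient learner for all efficiently preparable states would break pseudorandom states \cite{jls}.

Our results assume perfect detection, ideal controls and pure samples. It would be useful to relax these assumptions, and to extend Theorem~\ref{thm:main} to interacting dynamics in continuous time. Another question is which ensembles pass tests that only look near qubit $j$. For those ensembles the feedback \eqref{eq:fb} is geometrically local.

\begin{thebibliography}{99}
\bibitem{anderson} B. D. O. Anderson, Stoch. Process. Appl. {\bf 12}, 313 (1982).
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole, ICLR (2021), arXiv:2011.13456.
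\bibitem{chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang, {\em Sampling is as easy as learning the score}, ICLR (2023), arXiv:2209.11215.
\bibitem{bgg} M. Bompais, M. Gu\c{t}\u{a}, and J. P. Garrahan, {\em Generating quantum ensembles via reverse-time quantum diffusions}, arXiv:2606.03848.
\bibitem{liu} X. Liu, J. Zhuang, W. Hou, and Y.-Z. You, {\em Measurement-based quantum diffusion models}, arXiv:2508.08799.
\bibitem{vu} D.-L. Vu and P. Rebentrost, {\em Reverse quantum state diffusion from differential geometry}, arXiv:2609.39861.
\bibitem{carrasquilla} J. Carrasquilla, G. Torlai, R. G. Melko, and L. Aolita, Nat. Mach. Intell. {\bf 1}, 155 (2019).
\bibitem{gho} M. Gupta, W. He, and R. O'Donnell, {\em Few single-qubit measurements suffice to certify any quantum state}, arXiv:2506.11355.
\bibitem{zzj} S. Zhou, C.-L. Zou, and L. Jiang, Quantum Sci. Technol. {\bf 5}, 025005 (2020).
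\bibitem{kl} E. Knill and R. Laflamme, Phys. Rev. A {\bf 55}, 900 (1997).
\bibitem{awm} C. Ahn, H. M. Wiseman, and G. J. Milburn, Phys. Rev. A {\bf 67}, 052310 (2003).
\bibitem{motta} M. Motta {\em et al.}, Nat. Phys. {\bf 16}, 205 (2020).
\bibitem{aas} S. Aaronson, Y. Atia, and L. Susskind, {\em On the hardness of detecting macroscopic superpositions}, arXiv:2009.07450.
\bibitem{kt} D. Khurana and K. Tomer, {\em Founding quantum cryptography on quantum advantage}, arXiv:2409.15248.
\bibitem{yao} J. Yao, P. Li, X. Chen, and Q. Zhuang, {\em Hierarchy of discriminative power and complexity in learning quantum ensembles}, arXiv:2601.22005.
\bibitem{jls} Z. Ji, Y.-K. Liu, and F. Song, {\em Pseudorandom quantum states}, CRYPTO (2018).
\bibitem{bg} A. Barchielli and M. Gregoratti, {\em Quantum Trajectories and Measurements in Continuous Time} (Springer, 2009).
\bibitem{ver} A. Yu. Veretennikov, Math. USSR Sb. {\bf 39}, 387 (1981).
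\bibitem{holevo} A. S. Holevo, Probl. Inf. Transm. {\bf 9}, 177 (1973).
\bibitem{yb} Y. Yang and A. Barron, Ann. Statist. {\bf 27}, 1564 (1999).
\end{thebibliography}

\clearpage
\onecolumngrid

\begin{center}
\textbf{\large Supplementary Material}
\end{center}

\section{Properties of tests}

\subsection{Tests imitate the measurement back-action}

\begin{lemma}\label{lem:residual}
Let $(m,\Pi)$ be a test for $P$ and set $A_P=P-m-[P,\Pi]$. Then $A_P^\dagger A_P\le4(1-\Pi)$. In particular, a pure state $\psi$ with failure probability $f$ satisfies
\[
\|A_P\ket\psi\|\le2\sqrt f,\qquad|\tr(P\psi)-m|\le2\sqrt f .
\]
\end{lemma}

\begin{proof}
Let $Q=1-\Pi$, $P_{01}=\Pi PQ$ and $P_{11}=QPQ$. Direct expansion gives
\[
A_P\Pi=\Pi P\Pi-m\Pi=0,\qquad A_PQ=2P_{01}+(P_{11}-mQ).
\]
The last two terms have orthogonal ranges. Two blocks of the identity $P^2=1$ read
\[
P_{01}^\dagger P_{01}=Q-P_{11}^2,\qquad P_{01}(P_{11}+m)=0 .
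\]
Hence
\[
A_P^\dagger A_P=4(Q-P_{11}^2)+(P_{11}-mQ)^2,\qquad(Q-P_{11}^2)(P_{11}+m)=0 .
\]
On the range of $Q$, every eigenvalue of $P_{11}$ is therefore $-m$ or $\pm1$. The corresponding eigenvalue of $A_P^\dagger A_P$ is $4$ or $(1\mp m)^2\le4$. Finally, $[P,\Pi]$ is anti-Hermitian, so $\tr(P\psi)-m=\re\bra\psi A_P\ket\psi$.
\end{proof}

\subsection{Good predictions give good tests}

Fix $(c,t,\xi)$, an operator $P$ on qubit $j$, a predictor, and a pure state $\psi$. The projective part of the training experiment has three equally likely variants. In variant $1$, $P$ is measured first. In variants $2$ and $3$, one of the other two Pauli operators of qubit $j$ is measured last. Let $K_i$ be the Kullback--Leibler divergence of the Born law of the outcomes from the predicted law, in variant $i$.

\begin{lemma}\label{lem:predict}
The state $\psi$ fails the test defined by the predictor with probability $f\le3(K_1+K_2+K_3)$.
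\end{lemma}

\begin{proof}
The vectors $\ket y$ form an orthonormal basis for the qubits $k\ne j$, and this basis is the same in all three variants. With $\ket\pm$ the eigenvectors of $P$, write
\[
\ket\psi=\sum_{y,s}\sqrt{p(y,s)}\,e^{i\theta(y,s)}\ket y\ket s .
\]
Given $y$, qubit $j$ is in a pure state, with unit Bloch vector $\vec r(y)$. Let $\|\cdot\|_2$ be the $L^2$ norm for the Born law of $y$. A guess $\vec g$ fails with probability
\[
\E\,\tfrac12(1-\vec r\cdot\vec g)=\tfrac14\|\vec r-\vec g\|_2^2 .
\]

We first show that a good allowed guess exists. In variant 1 the Born law is $p(y,s)$. By rule 2, the predicted probability of each $y_k$ does not depend on $s$. The predicted law is thus a product $q(y)q_s$, with $q_s=(1+sm)/2$. Let $\vec g^{\,*}(y)$ be the Bloch vector of $\sum_s\sqrt{q_s}\,e^{i\theta(y,s)}\ket s$. This is an allowed guess, and the corresponding projector \eqref{eq:local} fixes the vector
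\[
\ket{\psi'}=\sum_{y,s}\sqrt{q(y)q_s}\,e^{i\theta(y,s)}\ket y\ket s .
\]
It follows that
\[
\tfrac14\|\vec r-\vec g^{\,*}\|_2^2\le\big\|\ket\psi-\ket{\psi'}\big\|^2
=\sum_{y,s}\Big(\sqrt{p(y,s)}-\sqrt{q(y)q_s}\Big)^2\le K_1 ,
\]
by the standard bound of the squared Hellinger distance by the divergence.

We now compare the actual guess $\vec g$ with $\vec g^{\,*}$. Let $\vec b\,'(y)$ be the prediction for qubit $j$ given $y$, with its component along the axis of $P$ replaced by that of $\vec r(y)$. The allowed guesses form a circle around this axis, so $\vec g$ is also an allowed vector closest to $\vec b\,'$. Therefore
\[
|\vec r-\vec g|\le|\vec r-\vec b\,'|+|\vec b\,'-\vec g^{\,*}|
\le2|\vec r-\vec b\,'|+|\vec r-\vec g^{\,*}| .
\]
By Pinsker's inequality, two laws on $\{\pm1\}$ with means $x$ and $x'$ have divergence at least $(x-x')^2/2$. The chain rule, applied to the last measurement in variants 2 and 3, then gives $\|\vec r-\vec b\,'\|_2^2\le2(K_2+K_3)$. Altogether
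\[
\sqrt f\le\sqrt{2(K_2+K_3)}+\sqrt{K_1},
\]
and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

If $c$ determines $\psi_0$, take as predictor the true conditional Bloch vectors, with value $0$ after impossible outcomes. Then all $K_i$ vanish and $\ell=0$. This proves the last assertion of Theorem~\ref{thm:main}. The existence of a perfect test for a known state is already in \cite{gho}.

\section{Error of the denoising dynamics}

We prove the remaining assertions of Theorem~\ref{thm:main}. We use the linear form of the stochastic Schr\"odinger equation \cite{bg}. Let $Y$ be a standard Wiener process under a reference measure $\QQ$. Let $H_t$ be an adapted Hamiltonian with $\int_0^T\|H_t\|dt<\infty$ almost surely, and let
\begin{equation}
d\Psi=\Big(-iH_t-\tfrac12\sum_jL_j^\dagger L_j\Big)\Psi\,dt+\sum_jL_j\Psi\,dY^j,
\qquad\|\Psi_0\|=1 .
\label{eq:linear}
\end{equation}
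Then $\|\Psi_t\|^2$ is a positive martingale, the physical law is $\|\Psi_T\|^2\,\QQ$, and the conditional state is $\Psi_t/\|\Psi_t\|$.

\paragraph{Step 1. Exact reversal of $\xi$.}
Set
\[
B_j=-\tfrac12(L_j^\dagger L_j+L_j^2)=-\tfrac14+\tfrac\kappa2\sigma^z_j .
\]
In both cases of \eqref{eq:noise} we have $[B_j,L_j]=\kappa L_j$. The invertible operator
\[
G_t(\xi)=\prod_je^{tB_j}e^{\xi^jL_j}
\]
therefore satisfies $\partial_tG=\sum_jB_jG$ and $\partial_{\xi^j}G=e^{\kappa t}L_jG$. By It\^o's formula, $G_t(\xi_t)\ket{\psi_0}$ solves \eqref{eq:linear} with $H=0$.

The physical density $\|G_T(\xi_T)\ket{\psi_0}\|^2$ depends on the record only through $\xi_T$. Given $(c,\psi_0,\xi_T)$, the process $\xi$ thus has the same law as under $\QQ$. This is a Brownian bridge from $0$ to $\xi_T$, run with the clock $v_t$. With $t=T-\tau$, its reversal solves
\begin{equation}
d\tilde\xi_\tau=e^{-\kappa t}(u\,d\tau+d\beta_\tau),\qquad
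u=-e^{-\kappa t}\tilde\xi_\tau/v_t,
\label{eq:bridge}
\end{equation}
where $\beta$ is a Wiener process independent of $(c,\psi_0,\xi_T)$.

We will need the size of $u$. In the forward process,
\[
|\xi_t^j|\le\sqrt{v_t}\,|\gamma_j|+\int_0^te^{-\kappa s}ds,\qquad
\gamma_j=v_t^{-1/2}\int_0^te^{-\kappa s}dW^j_s ,
\]
and $\gamma_j$ is standard normal. Since $v_t\ge te^{-2\kappa t}$ and $v_t\ge e^{-\kappa t}\int_0^te^{-\kappa s}ds$, we get
\begin{equation}
|u_j|\le1+|\gamma_j|/\sqrt t .
\label{eq:u}
\end{equation}

\paragraph{Step 2. The two processes on one probability space.}
Until Step 6, give $(c,\psi_0,\tilde\xi_0)$ the true law of $(c,\psi_0,\xi_T)$. Let $\tilde Y$ be an independent Wiener process under $\QQ$, and write $m=(m_{S_j})_j$. Equation \eqref{eq:controller} is equivalent to
\begin{equation}
d\big(\tilde\xi_\tau/v_t\big)=\frac{e^{-\kappa t}}{v_t}\big(d\tilde Y_\tau-m\,d\tau\big).
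\label{eq:factor}
\end{equation}
A stochastic differential equation with bounded measurable drift and additive standard Wiener noise has a unique strong solution \cite{ver}. After a deterministic time change, this applies to \eqref{eq:factor} on every interval $[0,T']$ with $T'<T$. So the controller is a well-defined function of its initial data and the record.

Define
\[
\Lambda_\tau=\exp\Big(\int_0^\tau m\cdot d\tilde Y-\tfrac12\int_0^\tau|m|^2\,d\tau'\Big),
\qquad\PP=\Lambda_T\,\QQ .
\]
By Girsanov's theorem, $\tilde Y-\int m\,d\tau$ is a Wiener process under $\PP$. Since $a=u-m$, the process $\tilde\xi$ solves \eqref{eq:bridge} under $\PP$. Put
\[
g_\tau=G_{T-\tau}(\tilde\xi_\tau)\ket{\psi_0},\qquad
\ket{\varphi_\tau}=g_\tau/\|g_\tau\|,\qquad
\Phi_\tau=\sqrt{\Lambda_\tau}\,\ket{\varphi_\tau}.
\]
Under $\PP$, and given $(c,\psi_0)$, the process $\varphi$ is the exact time reversal of the forward trajectory. In particular $\varphi_T=\psi_0$.

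The drift of the bridge \eqref{eq:bridge} is almost surely integrable on $[0,T]$, from any starting point. As $\PP$ and $\QQ$ are equivalent, $\int_0^T\|H^\fb\|\,d\tau<\infty$ almost surely. Let $\Psi$ solve \eqref{eq:linear} with record $\tilde Y$, Hamiltonian $H^\fb$, and the product state of step (ii) as initial condition. Choose its phase so that $\langle\Psi_0|\Phi_0\rangle\ge0$. The denoiser $\tilde\psi$ is the normalised $\Psi$ under the measure $\tilde\PP=\|\Psi_T\|^2\,\QQ$.

\paragraph{Step 3. Evolution of the overlap.}
Write $\langle\cdot\rangle$ for expectations in $\varphi_\tau$, and set
\[
x_j=\langle S_j\rangle,\qquad\delta_j=\tfrac12(m_j-x_j),\qquad
C=\sum_j(a_jL_j-2B_j).
\]
It\^o's formula gives
\begin{align*}
dg&=\Big(C-\tfrac12\sum_jL_j^\dagger L_j\Big)g\,d\tau+\sum_jL_jg\,d\tilde Y^j,\\
d\log\|g\|^2&=x\cdot d\tilde Y+\big(2\re\langle C\rangle-\tfrac12|x|^2\big)d\tau .
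\end{align*}
The scalar $\lambda=\sqrt\Lambda/\|g\|$ therefore obeys
\[
d\lambda/\lambda=\delta\cdot d\tilde Y-\big(\re\langle C\rangle+\delta\cdot x+\tfrac12|\delta|^2\big)d\tau .
\]
For $\Phi=\lambda g$ we obtain
\[
d\Phi=\Big[C-\re\langle C\rangle+\sum_j\big(\delta_jL_j-\delta_jx_j-\tfrac12\delta_j^2
-\tfrac12L_j^\dagger L_j\big)\Big]\Phi\,d\tau+\sum_j(L_j+\delta_j)\Phi\,d\tilde Y^j .
\]
In $d\langle\Psi|\Phi\rangle$, the It\^o term $\sum_jL_j^\dagger(L_j+\delta_j)$ cancels the two damping terms. The drift of $\langle\Psi|\Phi\rangle$ is thus $\langle\Psi|\Gamma\Phi\rangle$, with
\[
\Gamma=C+iH^\fb-\re\langle C\rangle+\sum_j\big[\delta_j(S_j-x_j)-\tfrac12\delta_j^2\big],
\qquad\re\langle\Gamma\rangle=-\tfrac12|\delta|^2 .
\]
Both $\|\Psi\|^2$ and $\|\Phi\|^2=\Lambda$ are $\QQ$-martingales. Hence, up to a local martingale,
\begin{equation}
d\|\Psi-\Phi\|^2=\Big(-2\re\langle\Psi-\Phi|\Gamma\Phi\rangle+\Lambda|\delta|^2\Big)d\tau .
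\label{eq:error}
\end{equation}

\paragraph{Step 4. The residual is controlled by the loss.}
Write $L_j=\frac12S_j+\frac12(L_j-L_j^\dagger)$ and insert \eqref{eq:fb}. This shows that $C+iH^\fb$ differs by a real scalar from
\[
A=\sum_j\big(\tfrac12a_jA_{S_j}-\kappa A_{\sigma^z_j}\big),
\]
with $A_P$ as in Lemma~\ref{lem:residual}. Since $\re\langle iH^\fb\rangle=0$,
\[
C+iH^\fb-\re\langle C\rangle=A-\re\langle A\rangle,\qquad
\|(A-\re\langle A\rangle)\ket\varphi\|\le\|A\ket\varphi\| .
\]
Let $f_P$ be the probability that $\varphi_\tau$ fails the test for $P$, and let $j(P)$ be the qubit on which $P$ acts. Lemma~\ref{lem:residual} gives $\|A_P\ket\varphi\|\le2\sqrt{f_P}$ and $|\delta_j|\le\sqrt{f_{S_j}}\le1$. Also $\|(S_j-x_j)\ket\varphi\|\le1$ and $|a_j|\le|u_j|+1$. Therefore
\[
\|\Gamma\ket\varphi\|\le\sum_{P\in\mathcal P}\big(|u_{j(P)}|+3\big)\sqrt{f_P}.
\]

Under $\PP$, the triple $(c,\psi_0,\tilde\xi_\tau)$ has the forward law of $(c,\psi_0,\xi_t)$. We may thus compute expectations in the forward process and use \eqref{eq:u}. Let $\gamma$ be standard normal and let $f\in[0,1]$ have mean $\bar f>0$, with any dependence between them. Jensen's inequality for the probability density $f/\bar f$ gives
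\[
\E[\gamma^2f]\le4\bar f\log\frac{\E[fe^{\gamma^2/4}]}{\bar f}
\le4\bar f\log\frac{\sqrt2}{\bar f}\le4\,\omega(\bar f)^2 .
\]
Also $\sqrt{\bar f}\le\omega(\bar f)$. With $w(t)=2+t^{-1/2}$ and $\bar f_P(t)=\E_\PP f_P$, Minkowski's inequality yields
\[
h_\tau:=\big(\E_\PP\|\Gamma\ket{\varphi_\tau}\|^2\big)^{1/2}
\le2w(t)\sum_{P\in\mathcal P}\omega\big(\bar f_P(t)\big).
\]
Now $\omega$ is concave, $|\mathcal P|\le2n$, $w\ge2$, and $\int_0^Tw\le4T$ because $T\ge1$. The definition \eqref{eq:loss} of the loss then gives
\begin{equation}
\int_0^Th_\tau\,d\tau\le16\,nT\,\omega(\ell),\qquad
F:=\int_0^T\E_\PP|\delta|^2\,d\tau\le4nT\ell .
\label{eq:hF}
\end{equation}

\paragraph{Step 5. From vectors to trajectories.}
Let $\vartheta\le T$ be a stopping time and put $e(\tau)=\E_\QQ\|\Psi_{\tau\wedge\vartheta}-\Phi_{\tau\wedge\vartheta}\|^2$, which is at most $4$. We integrate \eqref{eq:error}, remove the local martingale by localisation and Fatou's lemma, and apply the Cauchy--Schwarz inequality:
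\[
e(\tau)\le e(0)+F+2\int_0^\tau\sqrt{e(\tau')}\,h_{\tau'}\,d\tau' .
\]
After adding an arbitrarily small positive constant, the square root of the right side has derivative at most $h_\tau$. Hence
\[
\sqrt{e(T)}\le\eta:=\sqrt{e(0)}+\sqrt F+\int_0^Th_\tau\,d\tau ,
\]
where $\eta$ does not depend on $\vartheta$.

The distance from $\Phi$ to the complex line through $\Psi$ is $\sqrt\Lambda\,\dist(\tilde\psi,\varphi)$. Take $\vartheta$ to be the first time that $\dist(\tilde\psi,\varphi)\ge z$, or $T$ if there is none. This gives
\[
\PP\Big(\sup_\tau\dist(\tilde\psi_\tau,\varphi_\tau)\ge z\Big)\le\eta^2/z^2 ,
\qquad\text{so}\qquad
\E_\PP\sup_\tau\dist(\tilde\psi_\tau,\varphi_\tau)\le2\eta .
\]
Taking $\vartheta=T$ bounds the total variation distance between the two measures:
\[
\mathrm{TV}(\PP,\tilde\PP)=\tfrac12\E_\QQ\big|\|\Psi_T\|^2-\|\Phi_T\|^2\big|\le\eta .
\]
Both measures give the same law to $(c,\psi_0)$. Couple them maximally given $(c,\psi_0)$. Since $\dist\le1$, the expected supremum distance between the denoiser and the exact reversal is at most $3\eta$.

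\paragraph{Step 6. Initialisation and conclusion.}
By the choice of phase, $e(0)\le2\,\E\,\dist(\tilde\psi_0,\varphi_0)^2$. For fluorescence, $\E\,\dist^2$ is at most the mean number of excitations at time $T$, hence at most $ne^{-T}$.

For dephasing, $G_T(\xi)^2$ is diagonal with entries $e^{\xi\cdot z-nT/2}$. So $\xi_T$ has the law of $Tz+\sqrt T\gamma$, where $z$ is drawn from $|\langle z|\psi_0\rangle|^2$ and $\gamma$ is an independent standard normal vector. Moreover $|\langle z|\psi_T\rangle|^2$ is the posterior law of $z$. Thus $\E\,\dist^2$ is the probability that $\operatorname{sign}\xi_T\ne z$, which is at most $ne^{-T/2}$. In both cases $\sqrt{e(0)}\le\sqrt{2n}\,e^{-T/4}$.

The actual denoiser draws $\tilde\xi_0$ from \eqref{eq:sim} and not from the true law. By Girsanov's theorem, the divergence of the true record law from the simulated one, averaged over $(c,\psi_0)$, is $\frac12\int_0^T\E|x-m|^2dt=2F$. By Pinsker's and Jensen's inequalities, the replacement adds at most $\sqrt F$ to the error. Using \eqref{eq:hF} and $\sqrt{nT\ell}\le nT\omega(\ell)$, we conclude that
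\[
\mathcal W\le3\eta+\sqrt F
\le3\sqrt{2n}\,e^{-T/4}+8\sqrt{nT\ell}+48\,nT\,\omega(\ell)
\le56\,nT\,\omega(\ell)+5\sqrt n\,e^{-T/4}.
\]
All couplings were made conditionally on $(c,\psi_0)$, and $\varphi_T=\psi_0$. The same bound therefore holds for $\E\,\dist(\tilde\psi_T,\psi_0)$.

\paragraph{Step 7. Strength of the feedback.}
Since $\|[P,\Pi]\|\le1$ and $\|L_j-L_j^\dagger\|\le1$, we have $\|H^\fb\|\le\sum_j(|u_j|+\frac32)$. Under the physical law, $\tilde Y^j-\int m_j\,d\tau$ is a Wiener process plus a drift of size at most $2$. Integrate \eqref{eq:factor} and use $\int_t^Te^{-2\kappa s}v_s^{-2}ds\le1/v_t$ to get
\[
\E|u_j|\le e^{-\kappa t}\Big(\frac{\E|\tilde\xi^j_0|}{v_T}+\frac1{\sqrt{v_t}}
+2\int_t^T\frac{e^{-\kappa s}}{v_s}\,ds\Big).
\]
Let $I=\int_0^Te^{-\kappa t}dt\le\sqrt{Tv_T}$. By \eqref{eq:sim}, $\E|\tilde\xi_0^j|\le\sqrt{v_T}+I$, so the first term has integral at most $\sqrt T+T$ over $t\in[0,T]$. By the two inequalities preceding \eqref{eq:u}, the other terms have integrals at most $2\sqrt T$ and $2T$. The total is at most $6T$, so $\E\int_0^T\|H^\fb\|\,d\tau\le8nT$. \hfill$\square$

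\section{Learning from unlabelled samples}

\subsection{Proof of Theorem~\ref{thm:learn}}

Let $\mathsf P_\psi$ be the law of the transcript of $R$ copies of $\psi$. The whole adaptive experiment is one measurement on $\psi^{\otimes R}$. Holevo's theorem \cite{holevo} bounds the mutual information between a random pure state and any measurement outcome by the entropy of the average state. Hence
\[
\E\,\KL(\mathsf P_{\psi_0}\|\hat{\mathsf P})
=\E\,\KL(\mathsf P_{\psi_0}\|\mathsf P)+\KL(\mathsf P\|\hat{\mathsf P})
\le\chi_R+\Delta .
\]

Let $c_r$ be the true transcript of the first $r$ copies, and let $\ell_r$ be the loss \eqref{eq:loss} for the pair $(c_r,\psi_0)$. Expand the left side by the chain rule. The random choices of $t$, $P$ and the variant contribute zero, and the homodyne records contribute non-negative terms. The projective outcomes of copy $r+1$ contribute $\frac13\E(K_1+K_2+K_3)$, evaluated on the pure state $\psi_t$. By Lemma~\ref{lem:predict} this is at least $\ell_r/9$. The label $c=c_r$, with $r$ uniform, therefore has loss
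\begin{equation}
\ell=\frac1R\sum_{r=0}^{R-1}\ell_r\le\frac{9(\chi_R+\Delta)}R .
\label{eq:ell}
\end{equation}

Apply Theorem~\ref{thm:main}, using that $\omega$ is non-decreasing and $\omega(9x)\le3\omega(x)$. This gives the first and last terms of \eqref{eq:learn}. The generator uses a simulated label in place of a true one. By Pinsker's inequality the two label laws differ by at most $\sqrt{\Delta/2}$ in total variation, which gives the middle term. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

\paragraph{Regret.}
Let $p_\psi$ be the Born likelihood of a partial transcript, relative to Wiener measure for records and counting measure for outcomes. It depends on the listed axes and outcomes, but not on the rule that chose the axes. For an ensemble $\mu$, put $p_\mu=\int p_\psi\,d\mu$. The exact predictor $\vec b^{\,\mu}$ is the average of the conditional Bloch vector of $\psi$ under the posterior $p_\psi\,d\mu/p_\mu$. It depends on the current record only through $(t,\xi_t)$.

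The likelihood that $\vec b^{\,\mu}$ assigns to a transcript is $p_\mu$. For projective outcomes this is Bayes' rule. For the record it follows by averaging $dp_\psi=p_\psi\sum_j\tr(S_j\psi_t)\,dY^j$ over $\mu$.

Given the past, the expected regret in round $i$ is therefore the value $\Delta_i$ of $\Delta$ for $\vec b_i$. So $\sum_i\E\Delta_i=\mathcal R_N$. The right side of \eqref{eq:learn} is concave in $\Delta$, which proves the first claim.

\paragraph{Finite classes.}
We use the standard mixture argument \cite{yb}. Put the uniform prior on $\mathcal M$. Let $\vec b_i$ be the exact predictor of the posterior mean ensemble after $i-1$ samples. The product of the predicted likelihoods of the transcripts $o_1,\dots,o_N$ telescopes to
\[
\frac1{|\mathcal M|}\sum_{\mu\in\mathcal M}\prod_ip_\mu(o_i)
\ge\frac1{|\mathcal M|}\prod_ip_{\mu_0}(o_i).
\]
The regret is thus at most $\log|\mathcal M|$.

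\paragraph{Entropy.}
Suppose that the support of $\mu_0$ is covered by $\mathcal N$ balls of radius $\zeta=1/(R\sqrt n)$, and partition it accordingly. Conditioned on one part, the average of $\psi^{\otimes R}$ has weight at least $1-R\zeta^2$ on a single pure state. Its entropy is then at most $\log2+R\zeta^2\log2^{nR}=\log4$. The entropy of a mixture is at most the entropy of its weights plus the mean entropy of its components, so
\[
\chi_R\le\log(4\mathcal N).
\]
Under either support assumption this is $O(k\log(2nkR))$. Take $T=O(\log(n/\varepsilon))$, and take $N$ so that $\log|\mathcal M|/N\le\varepsilon^2/9$. Each term of \eqref{eq:learn} is then at most $\varepsilon/3$ for some $R=\tilde O(n^2k/\varepsilon^2)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop}}

(a) Relative to Wiener measure, the record has density $\tr(\psi_0\bigotimes_jE_j)$. The positive one-qubit operators $E_j=\alpha_j+\vec\beta_j\cdot\vec\sigma$ are independent, with $\E\alpha_j=1$ and $|\vec\beta_j|\le\alpha_j$. Rotating the three records of qubit $j$ rotates $\vec\beta_j$, so its law is isotropic. The mean sine of the polar angle on the sphere is $\pi/4$, and hence $\E|\bra0E_j\ket1|\le\pi/4$. The two densities differ by $2\re\prod_j\bra0E_j\ket1$, which gives the claim.

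(b) The state $\rho_R$ acts on a symmetric subspace of dimension $\binom{d+R-1}R$. By Carath\'eodory's theorem, it is also the $R$-th moment of an ensemble with at most
\[
\binom{d+R-1}R^2\le\Big(\frac{e(d+R)}R\Big)^{2R}\le(51e)^{d/25}\le e^{d/5}
\]
atoms. A uniform state has fidelity at least $1/2$ with a given atom with probability $2^{1-d}$. Since $d\ge50$,
\[
W_1\ge2^{-1/2}\big(1-2^{1-d}e^{d/5}\big)>2/3 .
\]
\hfill$\square$

\section{Monitored circuits}

We prove Theorem~\ref{thm:circuit}.

\paragraph{Step 1. One measurement.}
Let $E_\pm$ be the one-qubit spectral projectors of $P$, and let $q_\pm=(1\pm m)/2$. Let $\ket{g_y}$ be the guessed state, so that $\|E_\pm\ket{g_y}\|^2=q_\pm$. Choose one-qubit unitaries $O_{y,\pm}$ with
\begin{equation}
\sqrt{q_\pm}\,O_{y,\pm}\ket{g_y}=E_\pm\ket{g_y}.
\label{eq:rot}
\end{equation}
The unitary that replaces the outcome $\pm$ is $O_\pm=\sum_y\ket y\bra y\otimes O_{y,\pm}$. Since $E_\pm$ has rank one,
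\[
\sqrt{q_\pm}\,O_{y,\pm}^\dagger E_\pm=\ket{g_y}\bra{g_y}E_\pm ,
\]
where both sides vanish if $q_\pm=0$. Consider the two isometries
\[
\mathcal V=\sum_\pm\sqrt{q_\pm}\,\ket\pm\otimes O_\pm,\qquad
\mathcal V'=\sum_\pm\ket\pm\otimes E_\pm ,
\]
which store the outcome in a new register. The identity above gives $\mathcal V^\dagger\mathcal V'=\Pi$, and therefore
\[
(\mathcal V-\mathcal V')^\dagger(\mathcal V-\mathcal V')=2(1-\Pi).
\]

\paragraph{Step 2. The whole circuit.}
Let $K_s$ be the Kraus operator of the circuit for the outcomes $s$. Replace $\mathcal V'$ by $\mathcal V$ one stage at a time, starting from the last. At stage $k$ the difference acts on the true state before that measurement, and it is followed only by isometries. The triangle inequality gives
\[
\Big(\E\sum_s\big\|K_s\ket{\psi_0}-\sqrt{q(s)}\,U_s\ket{\psi_0}\big\|^2\Big)^{1/2}
\le\sum_k\sqrt{2f_k}.
\]
With $p(s)=\|K_s\ket{\psi_0}\|^2$, each summand is at least $\max\{p(s),q(s)\}\,\dist(U_s\psi_0U_s^\dagger,\psi_s)^2$. If $p(s)=0$, this holds for any choice of $\psi_s$. This proves \eqref{eq:circuit}.

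\paragraph{Step 3. Generation.}
If the circuit measures every $\sigma^z_j$, then $\psi_s=\ket s\bra s$. With $\ell=\frac1n\sum_kf_k$ and $s\sim q$, Eq.~\eqref{eq:circuit} gives
\[
\E\,\dist\big(U_s^\dagger\ket s\bra sU_s,\psi_0\big)\le n\sqrt{2\ell}.
\]
In the training experiment, the outcomes before the chosen stage now play the role of the homodyne record. The derivation of \eqref{eq:ell} is unchanged, since it only used that this part of the divergence is non-negative. Simulating the label again costs at most $\sqrt{\Delta/2}$. As $\sqrt{18}<5$, we obtain \eqref{eq:digital}. Each of the $n$ unitaries $O_\pm$ is built as in \eqref{eq:V}, from $O(n)$ controlled one-qubit unitaries and evaluations of the predictor. \hfill$\square$

\end{document}
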